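# Characterising Probability Distributions via Approximate Entropies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thakor, Chan and Grant characterised the distribution of a finite random vector, up to relabelling, by the joint entropies of its components and its binary partition variables. This paper asks what remains when these entropies are matched only to within $K$ bits. Suppose that a second random vector, together with binary auxiliary variables, achieves such a match. We prove that the two vectors have a coupling under which corresponding subvectors determine each other up to $C\big(K+\sqrt K\log(2+1/K)\big)$ bits. The constant $C$ does not depend on the alphabets, the distributions or the number of components. For every $K>0$, the bound is optimal up to the value of $C$. If the auxiliary variables may take four values, no bound independent of the alphabets exists for any $K>0$.

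## I. Introduction

A coin gives a first idea of what an approximate entropy reveals. Let $X$ be a fair bit, and let $X^*$ be a bit with $H(X^*)\ge 1-K$ for some small $K$. The bias of $X^*$ is then $O(\sqrt K)$. Hence the two bits can be coupled so that
$$\varrho(X,X^*)\triangleq H(X|X^*)+H(X^*|X)=O\big(\sqrt K\log(1/K)\big).$$

On a larger alphabet, one entropy says little about a distribution. Thakor, Chan and Grant [1], [2] therefore attach to a random vector one auxiliary bit for each binary partition of its support. They show that the resulting joint entropies identify the distribution among those with no larger support. Their motivation is to describe correlated sources by entropies in network coding bounds. Their proof needs exact values, since it counts support points and distinguishes zero from positive conditional entropies.

This leads to our question: *if the entropies agree only to within $K$ bits, how different can the two random vectors be?*

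For fixed alphabets and $K\to0$, one can appeal to compactness. That gives nothing for a block of $N$ source symbols, where the alphabet is exponential in $N$ and the natural tolerance is $K=o(N)$. Indeed, once $K\ge1$, the permitted error is at least the entire entropy of any single auxiliary bit.

We show that the characterisation survives nonetheless, provided that the auxiliary variables remain binary. The worst-case distance between the two vectors has order
$$\psi(K)\triangleq K+\sqrt K\log(2+1/K),\qquad \psi(0)\triangleq0 .$$
Thus, up to a constant, no source is worse than a coin when $K$ is small, and the loss is linear when $K$ is large.

We measure distance by minimising conditional entropies over couplings. For scalars this distance is studied in [3]. For vectors it is, up to a factor depending on the number of components, the intrinsic Kolmogorov–Sinai distance of Matveev and Portegies [4]. They proved that vectors close in this distance admit auxiliary variables with nearly the same entropies. Our main theorem is a converse to that result. Entropies attainable with one auxiliary variable are studied in [5], and exact descriptions of distributions by first-order formulas in [6]. We know of no earlier bound in the converse direction that is independent of the alphabets.

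## II. Main results

All random variables take finitely many values, and logarithms are to base 2. We write $h_b$ for the binary entropy function. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants.

### A. Random Scalar Case

Let $X$ have distribution $p$ on $\mathcal N_n=\{1,\dots,n\}$, with $p_1\ge\dots\ge p_n>0$. For $\alpha\subseteq\mathcal N_n$, the *partition variable* $A_\alpha$ equals $1$ if $X\in\alpha$ and $0$ otherwise. For a collection $\Delta$ of subsets, write $A[\Delta]=(A_\alpha,\alpha\in\Delta)$, and likewise for other families. In [1], $\alpha$ and $\alpha^c$ share one variable and trivial partitions are omitted. Such a family fits our indexing after repeating variables and adding constants.

**Definition 1 (Imitation).** A family $B=(B_\alpha,\alpha\subseteq\mathcal N_n)$ of $\{0,1\}$-valued random variables is a *$K$-imitation* of $X$ if
$$\big|H(B[\Delta])-H(A[\Delta])\big|\le K\quad\text{for all }\Delta. \tag{1}$$

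**Theorem 1 (Random Scalar Case).** *Let $K\ge0$. Every $K$-imitation $B$ of $X$ has a coupling with $X$ under which*
$$\varrho(A[\Delta],B[\Delta])\le C\psi(K)\quad\text{for all }\Delta.$$

*Proof.* See Appendix A. ∎

A single coupling serves all collections $\Delta$. This is what allows the theorem to pass from scalars to vectors.

### B. Random Vector Case

Let $X=(X_1,\dots,X_M)$, and let $A_\alpha$ be its partition variables, indexed by the subsets of its support. Write $X_\tau=(X_m,m\in\tau)$. Let $X^*=(X_1^*,\dots,X_M^*)$ be another random vector, on arbitrary finite alphabets.

**Definition 2 (Mismatch and distance).** The *mismatch* $\mu(X,X^*)$ is the least $K$ for which there are binary variables $B_\alpha$, jointly distributed with $X^*$, such that
$$\big|H(B[\Delta],X^*_\tau)-H(A[\Delta],X_\tau)\big|\le K\quad\text{for all }\Delta\text{ and }\tau. \tag{2}$$
The *distance* between the vectors is
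$$d(X,X^*)=\min_{\text{couplings}}\ \max_{\tau}\ \varrho(X_\tau,X^*_\tau).$$

Both minima are attained, by compactness.

**Theorem 2 (Random Vector).** *For all finite random vectors $X$ and $X^*$ with the same number of components,*
$$\mu(X,X^*)\le d(X,X^*)\le C\,\psi\big(\mu(X,X^*)\big).$$

*Proof.* See Appendix B. ∎

**Remark 1.** Distance zero means that the vectors agree after relabelling each component. The proof in [1] first uses a bound on the support of $X^*$ to show that the $B_\alpha$ are binary. From that point, its conclusion is the case $\mu=0$ of Theorem 2.

The next two statements show that the bound cannot be improved, and that a support bound cannot replace the binary hypothesis when $K>0$.

**Proposition 1 (Optimality).** *There is an absolute constant $c_0>0$ such that, for every $K>0$, some scalars $X,X^*$ satisfy $\mu(X,X^*)\le K$ and $d(X,X^*)\ge c_0\psi(K)$.*

**Proposition 2 (Four-valued auxiliary variables).** *For all $K>0$ and $L>0$, there are scalars $X,X^*$ and functions $B_\alpha$ of $X^*$, each with at most four values, such that (2) holds but $d(X,X^*)\ge L$. The support of $X^*$ can be taken no larger than that of $X$.*

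*Proofs.* See Appendix B. ∎

### C. Applications: Auxiliary variables and network coding

Matching the partition variables of one vector suffices to match every auxiliary construction, in both directions.

**Corollary 1.** *Suppose $\mu(X,X^*)\le K$. Any finite family of auxiliary variables attached to either vector can be attached to the other so that every joint entropy changes by at most $C\psi(K)$.*

*Proof.* Couple the vectors by Theorem 2 and keep the same auxiliary variables. Replacing $X_\tau$ by $X^*_\tau$ changes a joint entropy by at most $\varrho(X_\tau,X_\tau^*)$. ∎

For two sequences of vectors indexed by $N$, Theorem 2 also shows that $d=o(N)$ if and only if $\mu=o(N)$. For fixed $M$, this characterises the asymptotic equivalence of [4], with no assumption of memorylessness or stationarity.

Now consider a network as in [1]: a directed acyclic graph of error-free links, in which each source $X_m$ is available at some nodes and demanded at others. The source vectors are i.i.d. in time. Suppose that a helper observes all sources and first broadcasts $\gamma$ bits per source symbol to all nodes. Let $\mathcal R(X,\gamma)$ be the set of link capacity tuples that then allow vanishing block error.

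**Corollary 2.** *If $\mu(X,X^*)\le K$ and $\gamma>CM\psi(K)$, then in every such network*
$$\mathcal R(X^*,0)\subseteq\mathcal R(X,\gamma)\quad\text{and}\quad\mathcal R(X,0)\subseteq\mathcal R(X^*,\gamma).$$

*Proof.* The helper draws a block of $X^*$ from the block of $X$, symbol by symbol, using the coupling of Theorem 2. For each $m$, it broadcasts two Slepian–Wolf bin indices [7], at rates slightly above $H(X_m^*|X_m)$ and $H(X_m|X_m^*)$. Nodes holding $X_m$ recover $X_m^*$ and run the code for $X^*$. Sinks decode $X_m^*$ and then recover $X_m$. The helper's randomness can be fixed by averaging. The second inclusion is symmetric. ∎

## III. Conclusion

With binary auxiliary variables, the characterisation of a distribution by partition entropies is stable, uniformly over all alphabets. The optimal modulus has order $\psi(K)$. We have not tried to optimise the constant.

Two questions remain. Does a bound $d=O(K+1)$ hold for ternary auxiliary variables? For larger alphabets, is drawing a random number of samples, as in the proof of Proposition 2, essentially the only obstruction? Our results do not show that the network coding outer bound of [1] is tight, because that bound places no alphabet constraint on its auxiliary variables.

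## Appendix A. Scalar case

As in [1], the indicator variables carry the argument. Put $Y_x=B_{\{x\}}$, $Y_S=(Y_x,x\in S)$ and $Y=Y_{\mathcal N_n}$. Thus $Y_S$ is a vector, whereas $B_S$ is one bit. Let $e(x)\in\{0,1\}^n$ be the $x$th unit vector, with $e(0)=0$, and let $e_S(x)$ be its restriction to $S$. The true indicator variables form the vector $e(X)$.

We seek a coupling under which the modulo-2 sum $Y\oplus e(X)$ has small entropy. Lemma 1 achieves entropy $O(K+1)$. Lemmas 2–5 give a bound in probability for small $K$. Proposition 3 combines the two, and Theorem 1 follows from it.

Let $\bar\Delta$ be the algebra of sets generated by $\Delta$. Since $A[\Delta]$ determines $A[\bar\Delta]$, every $K$-imitation satisfies
$$H(B[\bar\Delta]\mid B[\Delta])\le2K. \tag{3}$$
Let $\phi(t)=t\log(1/t)$. If $X'$ has distribution $q$ on $\{0,\dots,n\}$, then
$$0\le H(e_S(X'))-\sum_{x\in S}\phi(q_x)\le1. \tag{4}$$
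For $i\ge0$, let $\beta_i$ be the set of $x\in\mathcal N_n$ whose binary digit of weight $2^i$ is $1$. Every element of $\beta_i$ is at least $2^i$. Every $x\ge1$ has a nonzero digit, so the sets $S\cap\beta_i$ generate all subsets of $S$.

When a new variable is coupled with some existing variables, we take it to be conditionally independent of the others.

### 1. Large errors

The following proof borrows several standard ideas. These are conditioning on coordinates to remove dependence (see [8]), conditional copies [9], one-to-one coding by rank [10], and maximal coupling [11]. It also uses the *strong functional representation lemma* [12, Theorem 1]: for finite random variables $Y,Z'$, one can write $Z'=g(Y,U)$, where $U$ is finite and independent of $Y$, and
$$H(Z'|U)\le I(Y;Z')+\log(I(Y;Z')+1)+4 .$$

**Lemma 1 (Large errors).** *Let $K\ge1$, let $p$ be a distribution on $\mathcal N_n$ with zero entries allowed, and put $\Phi(S)=\sum_{x\in S}\phi(p_x)$. Suppose that a binary family $B$ satisfies*

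*(a) $|H(Y_S)-\Phi(S)|\le K$ for all $S$;*

*(b) $H(B[\bar\Delta]\mid B[\Delta])\le K$ for all $\Delta$.*

*Then $B$ has a coupling with $X\sim p$ under which $H(Y\oplus e(X))=O(K)$.*

*Proof.* Reorder the points so that $p$ is nonincreasing. By (a),
$$I(Y_S;Y_{S^c})\le3K\quad\text{for all }S. \tag{5}$$

*Step 1: making the coordinates nearly independent.* We find a function $Z$ of $Y$ with
$$H(Z)=O(K),\qquad\sum_xH(Y_x|Z)\le H(p)+O(K). \tag{6}$$

Average over a uniformly random set $Q\subseteq\mathcal N_n$. The event $x\in Q$ has probability $1/2$ and is independent of $Q\setminus\{x\}$. Hence, by the chain rule,
$$\mathbb E_Q\sum_{x\notin Q}H(Y_x|Y_Q)=\mathbb E_Q\sum_{x\in Q}H(Y_x|Y_{Q\setminus\{x\}})\le\mathbb E_QH(Y_Q)\le\tfrac12H(p)+K.$$
The same holds for $Q^c$, so we can fix $Q$ with
$$\sum_{x\notin Q}H(Y_x|Y_Q)+\sum_{x\in Q}H(Y_x|Y_{Q^c})\le H(p)+2K.$$

Given $Y$, draw $Z_1$ from the conditional law of $Y_Q$ given $Y_{Q^c}$. Independently, draw $Z_2$ from the conditional law of $Y_{Q^c}$ given $Y_Q$. The pair $Z'=(Z_1,Z_2)$ satisfies $\sum_xH(Y_x|Z')\le H(p)+2K$. By (5), it also satisfies $I(Y;Z')\le I(Y;Z_1)+I(Y;Z_2)\le6K$.

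Write $Z'=g(Y,U)$ as above, and put $Z^u=g(Y,u)$. The average over $u$ of
$$2H(Z^u)+\sum_xH(Y_x|Z^u)$$
is at most $H(p)+O(K)$. For every $u$, we also have $H(Z^u)+\sum_xH(Y_x|Z^u)\ge H(Y)\ge H(p)-K$. Any $u$ at or below the average therefore gives (6), with $Z=Z^u$.

*Step 2: a set of candidate values.* Put $a_x=H(Y_x|Z)$. For every $S$,
$$\sum_{x\in S}a_x\ge H(Y_S)-H(Z)\ge\Phi(S)-O(K).$$
With (6), this gives $\sum_x|a_x-\phi(p_x)|=O(K)$. Let $G=\{x:a_x<2\phi(p_x)\}$. Outside $G$ we have $\phi(p_x)\le a_x\le2(a_x-\phi(p_x))$, so
$$\sum_{x\notin G}a_x=O(K),\qquad\Phi(G)\ge H(p)-O(K). \tag{7}$$

Let $c_x(Z)$ be a most likely value of $Y_x$ given $Z$. Put $\theta_x=\Pr(Y_x\ne c_x(Z)\mid Z)\le1/2$, and define the candidate set
$$\Xi=\{x\in G:Y_x\ne c_x(Z)\}.$$
Write $w_x=\log(1/\theta_x)\ge1$ and $\ell_x=\log(1/p_x)$, and set $w_0=\ell_0=0$. Then
$$\mathbb E\sum_{x\in\Xi}w_x=\sum_{x\in G}\mathbb E\,\phi(\theta_x)\le\sum_xa_x\le H(p)+O(K). \tag{8}$$

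Every $x\in\Xi$ satisfies
$$\ell_x\le w_x+2\log\frac1{P_Z(Z)}+4. \tag{9}$$
Indeed, $P_Z(Z)\theta_xw_x\le a_x<2p_x\ell_x$. If $t=\ell_x-w_x\ge0$, this gives
$$P_Z(Z)\,2^t\le2\ell_x/w_x\le2(1+t)\le2^{2+t/2},$$
which is (9).

*Step 3: one candidate carries almost all the weight.* Let $V_1,V_2,V_3$ be the three largest elements of $\Xi$ in decreasing order, with missing elements set to $0$. Let $T_j$ be the least integer $t\ge0$ with $V_j<2^t$.

Choose $R\subseteq G$ uniformly and independently of $B$. Let $J$ be the least $j\le3$ with $V_j\in R$, and let $J=4$ if there is none. Put
$$V=V_{\min(J,3)},\qquad T=T_{\min(J,3)},\qquad W=(R,Z,J,T).$$
By construction, $R$ contains no candidate that is at least $2^T$.

Consider the bits $D_i=B_{R\cap\beta_i}$ for $0\le i\le\log n$. By (a), (b) and (7), the vector $D$ satisfies $H(D|R)\ge\frac12H(p)-O(K)$. Let $D'=(D_i,i\ge T)$. The other entries of $D$ are $T$ bits, so
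$$\tfrac12H(p)-O(K)\le H(T)+\mathbb ET+H(D'|W). \tag{10}$$

To bound the first two terms, put $r_0=1$, and $r_t=2^tp_{2^{t-1}}$ for $1\le t\le1+\log n$. For $t\ge2$, monotonicity gives $r_t\le4\sum_{2^{t-2}<x\le2^{t-1}}p_x$. Hence $\sum_tr_t\le5$. Comparing the law of $T$ with $r/5$ yields
$$H(T)+\mathbb ET\le\mathbb E\big[\log(5/r_T)+T\big]\le\mathbb E\,\ell_V+\log5. \tag{11}$$

For the last term of (10), use the Shannon inequality
$$H(D'|W)\le H(D'|Y_R,W)+H(D'|Y_{R^c},W)+I(Y_R;Y_{R^c}|W),$$
where $R^c=\mathcal N_n\setminus R$. We show that each term on the right is $O(K)$.

The first is at most $K$ by (b), since $R$ is independent of $B$ and $D'$ is indexed by subsets of $R$.

For the second, form the symmetric differences
$$R_j=R\,\triangle\,\{x\in G:x<2^{T_j}\},\qquad j=1,2,3.$$
Each $T_j$ is a function of $B$, so each $R_j$ is again uniform and independent of $B$. Hence (b) gives
$$H\big((B_\alpha,\alpha\subseteq R_j)\mid Y_{R_j},R_j\big)\le K. \tag{12}$$
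Fix a value of $J$ and let $j=\min(J,3)$. On this event, $W$ determines $R_j$, and all sets indexing $D'$ lie in $R_j$. The set $R_j\cap R$ contains no candidate, so $Y_x=c_x(Z)$ on it. Thus $(Y_{R^c},W)$ determines $Y_{R_j}$. By (12), each of the four values of $J$ contributes at most $K$ to $H(D'|Y_{R^c},W)$.

For the third term, note that $V=\max(\Xi\cap R)$ when $J\le3$. When $J=4$, $V$ is the third largest element of $\Xi\setminus R$, or $0$ if there is none. Given $(R,Z,J)$, the variable $T$ is therefore a function of $Y_R$ alone or of $Y_{R^c}$ alone. Conditioning on it cannot increase their mutual information. By (5), the third term is at most $3K+H(Z)+2$.

Now average $\ell_V$ over $R$. By (9)–(11),
$$\tfrac12H(p)-O(K)\le\mathbb E\big[\tfrac12w_{V_1}+\tfrac14w_{V_2}+\tfrac14w_{V_3}\big].$$
Put $\Xi'=\Xi\setminus\{V_1\}$ and $w'=\sum_{x\in\Xi'}w_x$. We have shown that $\mathbb E[w_{V_1}+w'/2]\ge H(p)-O(K)$. By (8), $\mathbb E[w_{V_1}+w']\le H(p)+O(K)$. Subtracting gives $\mathbb Ew'=O(K)$.

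Compare the law of $\Xi'$ given $Z$ with the law that includes each $x\in G$ independently with probability $\theta_x$. Since $-\log(1-\theta)\le2\theta$ for $\theta\le1/2$,
$$H(\Xi'|Z)\le\mathbb Ew'+2\,\mathbb E|\Xi|\le3\,\mathbb Ew'+2.$$
The triple $(Z,\Xi',Y_{G^c})$ determines $Y\oplus e(V_1)$. By (6) and (7),
$$H(Y\oplus e(V_1))=O(K). \tag{13}$$

*Step 4: correcting the distribution.* Let $q$ be the law of $V_1$, and set $p_0=0$. By (13), $|H(Y_S)-H(e_S(V_1))|=O(K)$ for every $S$. With (a) and (4), this gives
$$\sum_{x=0}^n|\phi(p_x)-\phi(q_x)|=O(K).$$

Couple $X\sim p$ maximally with $V_1$. Let $\tilde X=X$ if $X\ne V_1$, and let $\tilde X$ be a blank symbol otherwise. Then $\Pr(\tilde X=x)=(p_x-q_x)^+$. Comparison with the law that gives mass $p_x/2$ to $x$ and $1/2$ to the blank yields
$$H(\tilde X)\le1+\sum_{x:\,p_x>q_x}(p_x-q_x)\log(1/p_x).$$
By concavity, $\phi(p_x)-\phi(q_x)\ge(p_x-q_x)(\log(1/p_x)-\log \mathrm e)$. Hence $H(\tilde X)=O(K)$. The same argument bounds the entropy of the analogous variable $\tilde V_1$. These two variables determine $e(X)\oplus e(V_1)$, so the lemma follows from (13). ∎

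### 2. Small errors

In this subsection, $B$ is a $K$-imitation of $X$ with $0<K\le K_0$, where $K_0$ is a sufficiently small absolute constant. Put $\delta=\sqrt K$. Complementing bits changes no entropy, so assume that $\Pr(B_\alpha=1)\le1/2$ for all $\alpha$.

For $0\le a\le b\le1/2$ we have $h_b(b)-h_b(a)\ge(b-a)(1-a-b)$. Thus (1) implies
$$\Pr(B_\alpha=1)=\min\{p(\alpha),1-p(\alpha)\}+O(\delta), \tag{14}$$
and the error is $O(K)$ when $p(\alpha)\le1/3$.

The error probability of a best guess is at most the conditional entropy. Hence (3) gives the following rule.

**(D)** If $\Delta'\subseteq\bar\Delta$, then $B[\Delta']$ equals a fixed function of $B[\Delta]$, except with probability at most $2K$.

**Lemma 2 (Disjointness).** *Let $S,T$ be disjoint sets, and put $s=p(S)$, $t=p(T)$ and $u=1-s-t$. If $t\le s\le u$, then $\Pr(B_S=B_T=1)=O(\delta)$.*

*Proof.* Write $\pi_{ab}=\Pr(B_S=a,B_T=b)$ and $r=\pi_{11}$. By (14), up to errors $O(\delta)$,
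$$\pi_{00}=u+r,\qquad\pi_{10}=s-r,\qquad\pi_{01}=t-r.$$
By (D), $B_{S\cup T}=g(B_S,B_T)$ for some $g$, except with probability at most $2K$. Each value of $B_{S\cup T}$ has probability at most $\max(u,1-u)+O(\delta)$. If $u\ge1/2$, the value $g(0,0)$ gives $u+r\le u+O(\delta)$, as required.

Assume now that $u<1/2$, so that $s>1/4$. We may also assume $r>4K$. Put $F(a,b)=\phi(a)+\phi(b)-\phi(a+b)$, which is at least $2\min(a,b)$. By (1),
$$H(B_S|B_T)=F(s,u)+O(K). \tag{15}$$
In particular, $h_b(\pi_{10}+\pi_{01})\ge H(B_S|B_T)\ge1/2-O(K)$. Since $\pi_{10}\ge\pi_{01}-O(\delta)$, it follows that $\pi_{10}\ge0.04$.

Thus $\pi_{00}$, $\pi_{10}$ and $\pi_{11}$ all exceed $4K$. By (D), each of $B_S,B_T$ can be recovered from the other and $g(B_S,B_T)$ with error at most $4K$. Hence $g(0,0)\ne g(1,0)$ and $g(1,0)\ne g(1,1)$. As $g$ is binary, $g(0,0)=g(1,1)$, and so $u+2r\le1-u+O(\delta)$.

It follows that $r=r_0+O(\delta)$, where $r_0=\min(r,1/2-u)$. We have
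$$2r_0\le t,\qquad u+r_0\le\tfrac12,\qquad s-r_0\ge\tfrac12-t\ge\tfrac16.$$
The derivative of $F(s-y,u+y)$ is therefore at least $-\log3$ for $0\le y\le r_0$. Since $F$ is Lipschitz on $[1/7,1]^2$,
$$\begin{aligned}H(B_S|B_T)&=F(\pi_{11},\pi_{01})+F(\pi_{10},\pi_{00})\\&\ge2r_0+F(s,u)-r_0\log3-O(\delta).\end{aligned}$$
As $\log3<2$, comparison with (15) gives $r_0=O(\delta)$. ∎

**Lemma 3 (Few blocks).** *Let $\mathcal P$ be a partition of $\mathcal N_n$ into at most six blocks. There are a $\mathcal P$-valued function $V$ of $B$ and bits $c_S$ such that, for each $S\in\mathcal P$,*
$$\Pr(V=S)=p(S)+O(\delta),\qquad\Pr\big(B_S\ne\mathbf 1[V=S]\oplus c_S\big)=O(\delta).$$
*Moreover, $c_S=0$ if $p(S)\le1/3$.*

*Proof.* Let $S_1$ be a heaviest block. If exactly one other block $S$ has $B_S=1$, put $V=S$. Otherwise put $V=S_1$. Lemma 2 and (14) give the law of $V$. They also give the second assertion for $S\ne S_1$, with $c_S=0$.

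By (D), $B_{S_1}=g(V)$ for some $g$, except with probability $O(\delta)$. Suppose that $g(S)=g(S_1)$ for some $S\ne S_1$. Outside an event of probability $O(\delta)$, the tuple $B[\mathcal P\setminus\{S\}]$ then takes the same value on $\{V=S\}$ and on $\{V=S_1\}$, while $B_S$ does not. Rule (D) forces $p(S)=O(\delta)$. This proves the second assertion for $S_1$. The final claim follows from $\Pr(B_S=1)\le1/2$. ∎

**Lemma 4 (Light sets).** *If $p(S)\le1/3$, then $\sum_{x\in S}Y_x=B_S$ as integers, except with probability $O(\delta)$.*

*Proof.* Let $\alpha,\alpha'$ be disjoint, with $p(\alpha\cup\alpha')\le1/3$. The bits $B_\alpha,B_{\alpha'},B_{\alpha\cup\alpha'}$ all vanish with probability at least $1/3-O(K)$. The function in (D) therefore maps $(0,0)$ to $0$. Hence the integer $B_\alpha+B_{\alpha'}-B_{\alpha\cup\alpha'}\ge-1$ is negative with probability at most $2K$. Its mean is $O(K)$ by (14), so
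$$\Pr(B_\alpha+B_{\alpha'}\ne B_{\alpha\cup\alpha'})=O(K). \tag{16}$$
Rule (D) also gives
$$\Pr(Y_S=0,B_S=0)>2K\ \Longrightarrow\ \Pr(Y_S=0,B_S=1)\le2K. \tag{17}$$

We claim that, whenever $p(S)\le1/3$,
$$\Pr(Y_S\ne0,B_S=0)=O(\delta). \tag{18}$$
Put $k=\lceil1/\delta\rceil$. By (16), it suffices to treat two cases.

*Case 1: every element of $S$ is less than $4^k$.* The $2k$ sets $S\cap\beta_i$ with $i<2k$ generate all subsets of $S$. By (16), $B_S=0$ forces all their bits to vanish, except with probability $O(kK)=O(\delta)$. By (D), there is a fixed vector $y$ with $\Pr(Y_S\ne y,B_S=0)=O(\delta)$. Then $\Pr(Y_S=y)>1/2$, so $y=0$ by our choice of labels.

*Case 2: every element of $S$ is at least $4^k$.* Now $p_x\le4^{-k}$ on $S$. By (1), (3) and (4), Lemma 1 applies with parameter $2$. It gives $X'\sim p$ such that $N=Y_S\oplus e_S(X')$ has entropy $O(1)$.

By Markov's inequality, the values of $N$ with probability at least $2^{-k}$ have total probability $1-O(1/k)$. For each nonzero such value, select a coordinate at which it equals $1$. The selected set $Q$ satisfies $|Q|\le2^k$ and $p(Q)\le2^{-k}$. Therefore
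$$H(Y_Q)\le K+h_b(2^{-k})+k2^{-k}=O(\delta).$$
The most likely value of $Y_Q$ thus has probability $1-O(\delta)$, and it must be $0$. Hence $\Pr(N_Q\ne0)=O(\delta)$. By the choice of $Q$, also $\Pr(N\ne0)=O(\delta)$. Consequently,
$$\Pr(Y_S\ne0)\le p(S)+O(\delta)=\Pr(B_S=1)+O(\delta).$$
The hypothesis of (17) now holds, because $p(S)\le1/3$. Its conclusion and the last display give (18).

By (17) and (18), the events $\{Y_S\ne0\}$ and $\{B_S=1\}$ agree up to probability $O(\delta)$. Finally, split $S$ uniformly at random into $\alpha$ and $\alpha'$. Two given points are separated with probability $1/2$, so
$$\Pr\Big(\sum_{x\in S}Y_x\ge2\Big)\le2\,\mathbb E_\alpha\Pr(Y_\alpha\ne0,Y_{\alpha'}\ne0).$$
The right side is $O(\delta)$ by (18) and (16). ∎

**Lemma 5 (Small errors).** *There are a coupling of $B$ with $X$ and a fixed vector $c$ such that $\Pr(Y\oplus e(X)\ne c)=O(\delta)$.*

*Proof.* Make each point with $p_x>1/6$ a singleton block. Gather the other points greedily into groups of mass in $(1/6,1/3]$, with at most one lighter group left over. This gives at most six blocks. Take $V$ from Lemma 3. Let $X'$ be the least $x\in V$ with $Y_x=1$, or the least element of $V$ if there is none.

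By Lemmas 3 and 4, $Y\oplus e(X')$ equals a fixed vector $c$, except with probability $O(\delta)$, and $c$ vanishes on the groups. For every subset $\alpha$ of a group, Lemma 4 and (14) then give
$$\Pr(X'\in\alpha)=\Pr(B_\alpha=1)+O(\delta)=p(\alpha)+O(\delta).$$
Lemma 3 gives $\Pr(X'=x)=p_x+O(\delta)$ for the singleton blocks. Thus the law of $X'$ is within $O(\delta)$ of $p$ in total variation. Couple $X$ maximally with $X'$. ∎

### 3. From indicators to all partitions

**Proposition 3 (Recovering the indicators).** *For $K>0$, every $K$-imitation of $X$ has a coupling with $X$ under which $H(Y\oplus e(X))=O(\psi(K))$.*

*Proof.* If $K>K_0$, apply Lemma 1 with parameter $2K+1=O(\psi(K))$. Its hypotheses follow from (1), (3) and (4).

Otherwise, take the coupling of Lemma 5. Undoing the complementation of bits only changes $c$. Let $E$ be the event $Y\oplus e(X)\ne c$, and let $\lambda=\Pr(E)=O(\sqrt K)$. We may assume $\lambda>0$. The event $E$ could still carry large entropy, so we change the coupling on it.

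By (1), the entropies $H(Y_S|\mathbf 1_E)$ and $H(e_S(X)|\mathbf 1_E)$ differ by at most $K+h_b(\lambda)$. Their contributions from $E^c$ are equal. Hence
$$\big|H(Y_S|E)-H(e_S(X)|E)\big|\le(K+h_b(\lambda))/\lambda.$$
By (3), also $H(B[\bar\Delta]\mid B[\Delta],E)\le2K/\lambda$. Lemma 1 therefore applies to the laws of $B$ and $X$ given $E$, with parameter
$$K'=1+(2K+h_b(\lambda))/\lambda.$$
Use its coupling on $E$, and keep the old coupling on $E^c$. Both marginals are unchanged, and now
$$H(Y\oplus e(X))\le h_b(\lambda)+O(\lambda K')=O(\psi(K)).\qquad∎$$

*Proof of Theorem 1.* Let $K>0$, and let $\eta=O(\psi(K))$ be the bound in Proposition 3. Fix the coupling that it provides.

Given $\Delta$, let $\mathcal P$ be the partition into atoms of $\bar\Delta$, and let $V$ be the block containing $X$. Then $V$ and $A[\Delta]$ determine each other. The family $B[\bar\Delta]$ is a $K$-imitation of $V$, with indicator vector $B[\mathcal P]$. Proposition 3 therefore gives a $\mathcal P$-valued variable $V'$ with
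$$H(B[\mathcal P]\oplus e(V'))\le\eta,$$
where unit vectors are now indexed by $\mathcal P$.

Let $\Sigma\subseteq\mathcal P$ be a set of blocks, with union $S$. Then
$$\begin{aligned}H(e_\Sigma(V')\mid e_S(X))&\le H(e_\Sigma(V')\mid B[\Sigma])+H(B[\Sigma]\mid Y_S)+H(Y_S\mid e_S(X))\\&\le2\eta+2K.\end{aligned}$$
We have $e_S(X)=0$ exactly when $V\notin\Sigma$. Keeping only this event and conditioning further on $V$ gives
$$\sum_{v\notin\Sigma}\Pr(V=v)\,H(e_\Sigma(V')\mid V=v)\le2\eta+2K. \tag{19}$$

Choose $\Sigma$ uniformly. A given block $v$ lies outside $\Sigma$ with probability $1/2$. Conditionally on this, both $\Sigma$ and $\Sigma'=\mathcal P\setminus(\Sigma\cup\{v\})$ are uniform subsets of $\mathcal P\setminus\{v\}$. The pair $(e_\Sigma(V'),e_{\Sigma'}(V'))$ determines $V'$. The average of the left side of (19) is thus at least $\frac14H(V'|V)$, and so $H(V'|V)\le8(\eta+K)$. It follows that
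$$H(B[\Delta]\mid A[\Delta])\le H(B[\Delta]\mid B[\mathcal P])+H(B[\mathcal P]\mid V')+H(V'|V)\le9\eta+10K.$$
By (1), the reverse conditional entropy exceeds this bound by at most $K$. The coupling of $B$ with $X$ did not depend on $\Delta$, so the theorem holds for $K>0$.

A $0$-imitation is a $K$-imitation for every $K>0$. The case $K=0$ follows by compactness of the set of couplings. ∎

## Appendix B. Vector case

*Proof of Theorem 2.* For the first inequality, take a coupling attaining $d(X,X^*)$ and put $B_\alpha=A_\alpha$. The left side of (2) is then at most $\varrho(X_\tau,X_\tau^*)$.

For the second, let $B$ satisfy (2) with $K=\mu(X,X^*)$. Taking $\tau=\emptyset$ shows that $B$ is a $K$-imitation of $X$, viewed as a scalar. Couple $X$ with $B$ by Theorem 1, and draw $X^*$ from its conditional law given $B$.

For each $\tau$, let $\Delta_\tau$ be the collection of fibres of the map $x\mapsto x_\tau$ on the support of $X$. Then $\varrho(X_\tau,A[\Delta_\tau])=0$. Since $\varrho(U,V)=2H(U,V)-H(U)-H(V)$, condition (2) gives $\varrho(B[\Delta_\tau],X_\tau^*)\le4K$. The triangle inequality for $\varrho$ now yields
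$$\varrho(X_\tau,X_\tau^*)\le\varrho(A[\Delta_\tau],B[\Delta_\tau])+4K=O(\psi(K)).\qquad∎$$

*Proof of Proposition 1.* If $K\ge1$, let $X$ be uniform on $2^{\lfloor K\rfloor}$ points, and let $X^*$ and all $B_\alpha$ be constant. Then $\mu\le K$ and $d=\lfloor K\rfloor$.

If $K<1$, put $t=\min(\sqrt K/2,1/4)$. Let $X$ be a fair bit, and let $X^*$ be a bit with mean $1/2+t$. Take $B_\alpha=X^*$ for the two singletons, and constants otherwise. Then
$$\mu\le1-h_b(1/2+t)\le4t^2\le K.$$
The couplings of $X$ and $X^*$ form a segment. The function $H(X^*|X)$ is concave on it and equals $\frac12h_b(2t)$ at both ends. Hence $d\ge\frac12h_b(2t)$, which is at least a constant multiple of $\psi(K)$. ∎

*Proof of Proposition 2.* Let $N$ take the values $0,1,2$ with probabilities $t,1-2t,t$, where $t>0$ is small enough that $H(N)\le K/2$. Let $X$ be uniform on $\mathcal N_n$, and let $X^*$ be a list of $N$ independent copies of $X$. Let $B_\alpha$ record, for each entry of the list, whether it lies in $\alpha$. Pad this record with zeros to two bits.

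Since $\mathbb EN=1$, we have $H(B[\Delta]\mid N)=H(A[\Delta])$ and $H(X^*|N)=H(X)$. Thus (2) holds with error at most $H(N)$.

To meet the support condition, keep $X^*$ unchanged and mix the law of $X$ with $n^2+1$ new points of very small total mass. Set $B_\alpha=B_{\alpha\cap\mathcal N_n}$. By continuity, (2) holds with error at most $K$. Both supports now have size $n^2+n+1$.

Every value of $X$ has probability at most $1/n$. Under any coupling, its conditional probability given that the list is empty is therefore at most $1/(tn)$. Hence
$$d(X,X^*)\ge t\log(tn),$$
which exceeds $L$ for sufficiently large $n$. ∎
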